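\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\vp}{\varphi}
\newcommand{\e}{\epsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\dbar}{\bar\partial}
\DeclareMathOperator{\spec}{sp}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ind}{ind}

\title[Brown measure of generalised elliptic elements]
{The shape of the Brown measure of generalised elliptic elements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider a real random matrix with entries of variance one, in which the correlation between the $(i,j)$th and $(j,i)$th entries varies with the position. We ask what replaces the ellipse as the support of the Brown measure of its limit. Suppose the correlations lie in an interval of length at most one, as they do when they are non-negative. Then, apart from two semi-circular cases, the support is a Jordan domain with real analytic boundary, and the density is real analytic and positive up to the boundary. No regularity of the correlation profile is needed. The length one is sharp: every longer subinterval of $[-1,1]$ carries a profile for which the support has infinitely many components. When the correlations depend only on $|i-j|$, the spectrum of the limit is always connected.
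\end{abstract}

\maketitle

\section{Introduction}

The \textit{elliptic law} describes the eigenvalues of a random matrix whose pairs of entries $(a_{ij},a_{ji})$ are independent and have a common correlation $r\in(-1,1)$. The limiting spectral distribution (LSD) is uniform on the ellipse with semi-axes $1+r$ and $1-r$. See \cite{girko}, \cite{sommers}, \cite{nguyen}. The same law is the Brown measure of an elliptic element \cite{biane}.

Adhikari and Bose \cite{AB} introduced \textit{generalised elliptic matrices}, in which the correlation $\rho_{|i-j|}$ depends on the distance from the diagonal. They gave a condition for convergence in $*$-distribution. Their main example is $\rho_k=f(k/n)$, with $f$ continuous and $0\le f\le 1$. They did not study the Brown measure of the limit. It is an elliptic law only when $f(t)=f(1-t)$ (see Remark \ref{rem:ellipse}). So one may ask how much of the ellipse survives. Is the support still a single piece, without holes, with a smooth boundary at which the density jumps? Does the restriction $0\le f\le1$ matter?

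Position dependent correlations have been studied from other directions. In the physics literature, self-consistent equations for the spectrum were derived in \cite{kuczala} and \cite{patil}, and a second order correction to the ellipse was computed in \cite{poley}. Erd\H os, Kr\"uger and Renfrew \cite{EKR} analysed the equation outside the spectrum rigorously. They allow a variance profile, and assume that the correlations are piecewise H\"older continuous and bounded away from one in modulus. They work on the unbounded component of the complement of the spectrum, and for non-negative correlations they describe the rightmost point. This is the work closest to ours. For a constant correlation and a doubly stochastic variance profile, see \cite{hansong}. Regularity of the Brown measure is known for deformed $L^\infty$-valued circular elements \cite{AK}, where there is no correlation. Free sums with (triangular) elliptic elements are treated in \cite{BYZ}, and polynomials in elliptic elements in \cite{collins}. We know of no result that determines the topology of the support for a general class of correlation profiles.

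Related models suggest a complicated answer. In \cite{AK} the boundary can have singular points, where the density vanishes. Moreover, for a non-negative profile our equation outside the spectrum is the quadratic vector equation of \cite{QVE}, whose density on the real line can have several bands and cusps.

We work with an arbitrary symmetric measurable profile $\rho(s,t)$ and unit variances. We first show that, unless $\rho$ is of one explicit degenerate form, the Brown measure has a bounded density, which is positive and real analytic on an open set of full Brown measure (see Theorem \ref{thm:density}).

Our main result concerns profiles whose values lie in an interval of length at most one. If $\rho\not\equiv\pm1$, then the support is bounded by a single real analytic Jordan curve, it equals the spectrum, and the density jumps at every boundary point. See Theorem \ref{thm:jordan}. The number one comes from plane geometry. The values of the solution of the self-consistent equation, and those of its derivative, span triangles of small perimeter. The reflection argument from Fej\'er's solution of Fagnano's problem then confines each of these two functions to a quadrant. This rules out critical points of the function that defines the boundary.

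The length one cannot be increased. For every longer interval we construct a profile, with values in that interval, whose support has infinitely many components. See Theorem \ref{thm:sharp}. In particular, $\rho\ge0$ cannot be relaxed to $\rho\ge-\delta$ for any $\delta>0$. Disconnected spectra were seen earlier for pseudo-Hermitian matrices \cite{feinberg}, which correspond to profiles taking both values $1$ and $-1$.

Finally we show that the spectrum is connected whenever the rows of the profile vary continuously in $L^2$. See Theorem \ref{thm:connected}. This covers every limit of the matrices of \cite{AB}, whatever the signs of the correlations. See Theorem \ref{thm:matrices}.

Section \ref{sec:pre} sets up the operator model, and Section \ref{sec:results} contains the statements. Theorems \ref{thm:density} and \ref{thm:jordan} are proved in Sections \ref{sec:density} and \ref{sec:jordan}. Section \ref{sec:components} deals with Theorems \ref{thm:sharp} and \ref{thm:connected}, and Section \ref{sec:matrices} with Theorem \ref{thm:matrices}.

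\section{Preliminaries}\label{sec:pre}

All $L^p$ spaces consist of complex functions on $[0,1]$. We write $\av\phi=\int_0^1\phi(t)\,dt$, $\partial=\partial/\partial z$ and $\dbar=\partial/\partial\bar z$.

A \textit{profile} is a symmetric measurable function $\rho:[0,1]^2\to[-1,1]$. For $\phi\in L^1$ and every $s\in[0,1]$ put
$$
(R\phi)(s)=\int_0^1\rho(s,t)\phi(t)\,dt .
$$
Then $|R\phi|\le\|\phi\|_1$ and $\av{\phi R\psi}=\av{\psi R\phi}$. The \textit{oscillation} of $\rho$ is
$$
\omega(\rho)=\sup_{s,s',t}|\rho(s,t)-\rho(s',t)| .
$$
It is at most the length of any interval that contains the values of $\rho$.

Let $\|R\|$ be the norm of $R$ on $L^2$. We call $\rho$ \textit{non-degenerate} if $\|R\|<1$. The Hilbert--Schmidt norm of $R$ is at most one. Hence $\|R\|=1$ exactly when $R$ has rank one and $|\rho|=1$ a.e., that is, when
\begin{equation}\label{eq:degenerate}
\rho(s,t)=\pm\sigma(s)\sigma(t)\ \text{ a.e., for some }\sigma:[0,1]\to\{-1,1\}.
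\end{equation}

Let $\mathcal B=L^\infty$ and $\eta_\pm(b)=\frac12(\av b\pm Rb)$. These maps have non-negative symmetric kernels, so the following construction applies to them.

\begin{fact}[Semi-circular systems]\label{ft:fock}
There is a Hilbert space on which $\mathcal B$ acts faithfully, with bounded operators $\ell_+,\ell_-$ such that $\ell_i^*b\ell_j=\delta_{ij}\eta_i(b)$ for $b\in\mathcal B$. The von Neumann algebra generated by $\mathcal B$ and $x_\pm=\ell_\pm+\ell_\pm^*$ has a conditional expectation $E$ onto $\mathcal B$, and $\vp=\av{E(\cdot)}$ is a faithful normal tracial state. The pair $(x_+,x_-)$ is a $\mathcal B$-valued semi-circular system with $E(x_ibx_j)=\delta_{ij}\eta_i(b)$.
\end{fact}

The \textit{generalised elliptic element} with profile $\rho$ is $a=a_\rho=x_++ix_-$. It satisfies
\begin{equation}\label{eq:cov}
E(aba^*)=E(a^*ba)=\av b,\qquad E(aba)=E(a^*ba^*)=Rb .
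\end{equation}
Each $*$-moment of $a$ is a sum over non-crossing pair partitions, whose terms are evaluated by nested use of \eqref{eq:cov}. A constant profile gives an elliptic element. The profiles $\rho\equiv1$ and $\rho\equiv-1$ give a semi-circular element and $i$ times a semi-circular element.

\begin{fact}[Dyson equation]\label{ft:dyson}
Let $H=\left(\begin{smallmatrix}0&a\\a^*&0\end{smallmatrix}\right)$, and let $E$ act entrywise. If $\Lambda\in M_2(\mathcal B)$ has positive invertible imaginary part, then $G=E((\Lambda-H)^{-1})$ satisfies $G=(\Lambda-E(HGH))^{-1}$.
\end{fact}

\begin{fact}[Brown measure]\label{ft:brown}
Let $L_\e(z)=\vp\big(\log((z-a)(z-a)^*+\e^2)\big)$. As $\e\downarrow0$, $L_\e$ decreases to a locally integrable function $L$. The Brown measure $\mu=\mu_\rho=\frac1\pi\dbar\partial L$ is a probability measure supported in the spectrum $\spec(a)$, and
$$
\vp((z-a)^{-1})=\int\frac{d\mu(\lambda)}{z-\lambda}\qquad\text{for }z\notin\spec(a).
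$$
\end{fact}

Fact \ref{ft:fock} is from \cite{shlyakhtenko} and \cite{speicher}. For Fact \ref{ft:dyson} see \cite{speicher} and \cite{helton}, and for Fact \ref{ft:brown} see \cite{brown}.

\section{Main results}\label{sec:results}

We begin with a description that is valid for every non-degenerate profile.

\begin{theorem}\label{thm:density}
Let $\rho$ be a non-degenerate profile. Then $\mu_\rho$ has a bounded density. There is a bounded open set $S$ such that the density is positive and real analytic on $S$ and vanishes outside $S$. If $\|\rho\|_\infty<1$, the density is at most $\frac{1}{\pi(1-\|\rho\|_\infty^2)}$.
\end{theorem}

\noindent The elliptic laws attain this bound. The next theorem is our main result.

\begin{theorem}\label{thm:jordan}
Let $\rho$ be a profile with $\omega(\rho)\le1$, which is equal a.e.\ neither to $1$ nor to $-1$. Then $\rho$ is non-degenerate, the set $S$ is the interior of a regular real analytic Jordan curve $\Gamma$, and
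$$
\supp\mu_\rho=\spec(a_\rho)=S\cup\Gamma .
$$
Near each point of $\Gamma$ the density on $S$ is the restriction of a positive real analytic function. In particular it is bounded away from zero on $S$.
\end{theorem}

\noindent The conclusion fails as soon as a larger oscillation is allowed.

\begin{theorem}\label{thm:sharp}
Let $-1\le\alpha<\beta\le1$ and $\beta-\alpha>1$. There is a non-degenerate profile $\rho$ with values in $[\alpha,\beta]$ such that $\supp\mu_\rho$ and $\spec(a_\rho)$ both have infinitely many connected components.
\end{theorem}

\noindent Such examples need discontinuous rows.

\begin{theorem}\label{thm:connected}
Let $\rho$ be a profile for which $s\mapsto\rho(s,\cdot)$ is continuous from $[0,1]$ to $L^2$. Then $\spec(a_\rho)$ is connected. If this map is H\"older continuous with exponent $\frac12$, then also $\supp\mu_\rho=\spec(a_\rho)$.
\end{theorem}

We now return to the matrices of \cite{AB}. As in their example, the correlations may depend on $n$.

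\begin{assumption}\label{assu}
For each $n$, $A_n=(a_{ij})$ is a real $n\times n$ random matrix. Its diagonal entries and its pairs $(a_{ij},a_{ji})$, $i<j$, are independent. The entries have mean zero and variance one, and their moments of each order are bounded uniformly in $i,j,n$. For $i\ne j$, the correlation of $a_{ij}$ and $a_{ji}$ is $\rho^{(n)}_{|i-j|}$.
\end{assumption}

\begin{theorem}\label{thm:matrices}
Let Assumption \ref{assu} hold, and suppose that $A_n/\sqrt n$ converges in $*$-distribution. Then the limit is $a_\rho$ with $\rho(s,t)=f(|s-t|)$, for a measurable $f:[0,1]\to[-1,1]$, and the following hold.
\begin{enumerate}
\item[(i)] The spectrum of $a_\rho$ is connected. It equals $\supp\mu_\rho$ if $f$ has bounded variation or is H\"older continuous with exponent $\frac12$.
\item[(ii)] Suppose all the $\rho^{(n)}_k$ lie in one interval of length at most one. Then either one of $a_\rho$, $ia_\rho$ is semi-circular, or the conclusions of Theorem \ref{thm:jordan} hold.
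\end{enumerate}
If $\rho^{(n)}_k=f_0(k/n)$ with $f_0$ continuous, one can take $f=f_0$.
\end{theorem}

Thus every continuous $f$ with $0\le f\le1$, except $f\equiv1$, gives an analytic Jordan domain. Theorem \ref{thm:sharp} shows sharpness among all profiles, but its examples are not of the form $f(|s-t|)$. We do not know whether the restriction in (ii) is needed for that class. Nor do we know whether the support can have holes when $\omega(\rho)>1$.

\begin{remark}\label{rem:ellipse}
By \eqref{eq:cov}, $\vp(a^2)=\av{R1}$ and $\vp(a^4)=2\av{(R1)^2}$. By Fact \ref{ft:brown} these are the integrals of $\lambda^2$ and $\lambda^4$ against $\mu_\rho$. For an elliptic law the second is twice the square of the first, which forces $R1$ to be constant. Conversely, if $R1$ is constant, then $a$ has the $*$-moments of an elliptic element. For $\rho=f(|s-t|)$ the derivative of $R1$ is $f(s)-f(1-s)$. So $\mu_\rho$ is an elliptic law, possibly a degenerate one, exactly when $f(s)=f(1-s)$ a.e.
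\end{remark}

\begin{remark}
Our theorems are about the Brown measure. Known results identify it with the LSD, in probability, when $A_n$ is Gaussian and $\rho_k^{(n)}=f(k/n)$ with $f$ continuous and $|f|\le r$, $0<r<1$. Indeed, $A_n$ then has the law of $\sqrt rA_n'+\sqrt{1-r}\,Y_n$. Here $A_n'$ is Gaussian with correlations $f(k/n)/r$, and $Y_n$ is an independent matrix of i.i.d.\ $N(0,1)$ entries. The $*$-moments of $A_n'/\sqrt n$ converge almost surely, since their variances are $O(n^{-2})$. By the universality principle of \cite{taovu}, we may replace $Y_n$ by a complex Gaussian matrix. Theorem 6 of \cite{sniady} then says that the LSD is the Brown measure of $\sqrt r\,a_{\rho/r}+\sqrt{1-r}\,c$, with $c$ a free circular element. This sum has the $*$-distribution of $a_\rho$. We do not use this remark below.
\end{remark}

\section{Proof of Theorem \ref{thm:density}}\label{sec:density}

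In this section $\rho$ is non-degenerate. For $w\in L^\infty$ and $q\ge0$ we always write
$$
h=\frac1{|w|^2+q},\qquad g=h\bar w .
$$
We call $(w,q)$ a \textit{solution at} $z\in\C$ if
\begin{equation}\label{eq:sol}
\av h\le1,\qquad w=z-Rg,\qquad q\,(1-\av h)=0 .
\end{equation}
The middle equation defines $w$ at every point of $[0,1]$. Since $|g|^2\le h$, any solution satisfies
\begin{equation}\label{eq:apriori}
\|g\|_2\le1,\qquad |w-z|\le1,\qquad q\le1,\qquad h\ge(|z|+2)^{-2}.
\end{equation}
If $|z|>2$, then $|w|>1$, and so $\av h<1$ and $q=0$.

We use five lemmas, whose proofs follow that of the theorem. The first is a contraction estimate. It uses the symmetrisation familiar from \cite{QVE}.

\begin{lemma}\label{lem:contraction}
For each $c>0$ there is $\theta<1$, with $\theta\le\|\rho\|_\infty$, such that the following holds for all functions $p\ge c$ with $\av p\le1$. For every $\phi\in L^1$,
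$$
\av{p|R\phi|^2}\le\theta^2\av{|\phi|^2/p}.
$$
If $T:L^\infty\to L^1$ is real linear and $|T\psi|\le p|\psi|$ for all $\psi$, then $1+RT$ is invertible on $L^\infty$.
\end{lemma}

\begin{lemma}\label{lem:solution}
At each $z\in\C$ there is exactly one solution. The maps $z\mapsto g\in L^1$ and $z\mapsto w\in L^\infty$ are locally Lipschitz, and $z\mapsto q$ is continuous. With $m(z)=\av g$ we have $\mu=\frac1\pi\dbar m$. If $z\notin\spec(a)$, then $q=0$ and $g=E((z-a)^{-1})$.
\end{lemma}

From now on $w,q,h,g$ refer to this solution, and we define the bounded open set
$$
S=\{z:q(z)>0\}.
$$
For $z\notin S$ we have $g=1/w$ and $h=|g|^2$. For such $z$, Lemma \ref{lem:contraction} gives a unique $w'\in L^\infty$ with
\begin{equation}\label{eq:wprime}
w'=1+R(g^2w').
\end{equation}

\begin{lemma}\label{lem:outside}
On $\C\setminus\overline S$ the map $z\mapsto w\in L^\infty$ is holomorphic, with derivative $w'$. Also $\dbar m=0$ a.e.\ on $\C\setminus S$.
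\end{lemma}

The remaining two lemmas cover the points of $S$. They also cover certain boundary points, which we need in Section \ref{sec:jordan}.

\begin{lemma}\label{lem:branch}
Suppose that, at $z_0$, the function $h$ is bounded and $\av h=1$. Then near $z_0$ there are real analytic maps $\tilde w(z)\in L^\infty$ and $\tilde q(z)\in\R$, equal to $w$ and $q$ at $z_0$, with the following properties.
\begin{enumerate}
\item[(i)] The functions $\tilde h=(|\tilde w|^2+\tilde q)^{-1}$ and $\tilde g=\tilde h\overline{\tilde w}$ are bounded, $\av{\tilde h}=1$ and $\tilde w=z-R\tilde g$.
\item[(ii)] Where $\tilde q\ge0$, we have $(w,q)=(\tilde w,\tilde q)$. Where $\tilde q<0$, we have $q=0$ and $\av h<1$.
\item[(iii)] If $q(z_0)=0$, then $\partial\tilde q(z_0)$ is a negative multiple of $\av{|g|^2w'/w}$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:positive}
In Lemma \ref{lem:branch}, let $D$ be the value of $\dbar\av{\tilde g}$ at $z_0$, and let $\theta$ be given by Lemma \ref{lem:contraction} for $c=(|z_0|+2)^{-2}$. Then $0\le D\le(1-\theta^2)^{-1}$. If $q(z_0)>0$ or $\partial\tilde q(z_0)\ne0$, then $D>0$.
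\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:density}]
By Lemma \ref{lem:solution}, $m$ is locally Lipschitz. So the compactly supported measure $\mu$ has the bounded density $\frac1\pi\dbar m$. It vanishes a.e.\ outside $S$ by Lemma \ref{lem:outside}. At a point of $S$ we have $h\le1/q$ and $\av h=1$. Hence Lemma \ref{lem:branch} applies, and $m=\av{\tilde g}$ is real analytic nearby. Lemma \ref{lem:positive} gives positivity. It also gives the upper bound, because $\theta\le\|\rho\|_\infty$.
\end{proof}

We turn to the lemmas.

\begin{proof}[Proof of Lemma \ref{lem:contraction}]
The inequality says that the operator $K$ with kernel $\sqrt{p(s)}\rho(s,t)\sqrt{p(t)}$ has norm at most $\theta$ on $L^2$. Its Hilbert--Schmidt norm is at most $\|\rho\|_\infty$. Put $C=\rho(s_1,s_2)\rho(s_2,s_3)\rho(s_3,s_4)\rho(s_4,s_1)$. Then $C\le1$ and $\int C=\Tr R^4\le\|R\|^2$. Therefore
$$
\|K\|^4\le\Tr K^4=\av p^4-\int(1-C)\prod_{i=1}^4p(s_i)\,ds_i\le1-c^4(1-\|R\|^2)<1 .
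$$
This proves the first claim. For the second, let $\|\psi\|_*=\av{p|\psi|^2}^{1/2}$. We have
$$
\|\psi\|_*\le\|\psi\|_\infty,\qquad \|RT\psi\|_*\le\theta\|\psi\|_*,\qquad \|RT\psi\|_\infty\le\av{p|\psi|}\le\|\psi\|_* .
$$
So $(RT)^{n+1}$ has norm at most $\theta^n$ on $L^\infty$, and the Neumann series converges.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:solution}]
\textit{Uniqueness and the Lipschitz bound.} Let $(w_i,q_i)$ be a solution at $z_i$, $i=1,2$, and let the prefix $\delta$ denote differences. Put $v_i=\sqrt{q_i}$, $y_i=v_ih_i$ and $p=\sqrt{h_1h_2}$. Then $\av p\le1$, and $\av{y_i}=v_i$ by \eqref{eq:sol}. The point $(g_i,y_i)\in\C\times\R$ is the image of $(\bar w_i,v_i)$ under inversion in the unit sphere. Hence
$$
|\delta g|^2+|\delta y|^2=p^2\big(|\delta w|^2+|\delta v|^2\big).
$$
Divide by $p$ and integrate. All terms are finite, as $\delta w$ is bounded. Moreover $\av p|\delta v|^2\le\av{\delta y}^2\le\av{|\delta y|^2/p}$. So $X=\av{|\delta g|^2/p}^{1/2}$ satisfies
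$$
X\le\av{p|\delta w|^2}^{1/2}=\av{p|\delta z-R\,\delta g|^2}^{1/2}\le|\delta z|+\theta X .
$$
By \eqref{eq:apriori}, $\theta<1$ can be fixed when $z_1,z_2$ range over a bounded set. Thus $\|\delta g\|_1\le X\le|\delta z|/(1-\theta)$, and $|\delta w|\le|\delta z|+\|\delta g\|_1$ at every point. In particular $z$ determines $w$. It then determines $q$, because $\av{(|w|^2+q)^{-1}}$ is strictly decreasing in $q$.

\textit{Existence.} Apply Fact \ref{ft:dyson} with $\Lambda=\left(\begin{smallmatrix}i\e&z\\\bar z&i\e\end{smallmatrix}\right)$. Write $Y=z-a$. Inverting $\Lambda-H$ and using the trace property, we get
$$
G_{21}=\overline{G_{12}}=E\big(Y^*(YY^*+\e^2)^{-1}\big),\qquad
\av{G_{11}}=\av{G_{22}}=-i\e\,\vp\big((YY^*+\e^2)^{-1}\big).
$$
Put $g_\e=G_{21}$, $w_\e=z-Rg_\e$, $v_\e=\e+\e\vp((YY^*+\e^2)^{-1})$ and $h_\e=(|w_\e|^2+v_\e^2)^{-1}$. By \eqref{eq:cov}, the Dyson equation reads
$$
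G=\begin{pmatrix}iv_\e&w_\e\\\bar w_\e&iv_\e\end{pmatrix}^{-1}
=h_\e\begin{pmatrix}-iv_\e&w_\e\\\bar w_\e&-iv_\e\end{pmatrix}.
$$
Thus $g_\e=h_\e\bar w_\e$ and $v_\e\av{h_\e}=v_\e-\e$. It follows that $\|g_\e\|_2^2\le\av{h_\e}<1$ and $v_\e\le\e+1/v_\e$.

Take a sequence $\e\to0$ along which $v_\e^2\to q$ and $g_\e$ converges weakly in $L^2$, say to $g_0$. Then $w_\e\to w:=z-Rg_0$ pointwise. Fatou's lemma gives $\av h\le1$. So $h$ is finite a.e., $g_\e\to h\bar w$ a.e., and $g_0=h\bar w$. If $q>0$, then $\av h=1$ by bounded convergence. Hence $(w,q)$ is a solution. The same two limit theorems show that if $z_n\to z$ and $q(z_n)\to q_*$, then $(w(z),q_*)$ is a solution at $z$. So $q$ is continuous.

\textit{The Brown measure.} By uniqueness, $v_\e^2\to q$ and $g_\e\to g$ weakly as $\e\to0$, without passing to a subsequence. Hence $\partial L_\e=\av{g_\e}$ converges boundedly to $m$, and Fact \ref{ft:brown} gives $\mu=\frac1\pi\dbar m$. If $Y$ is invertible, then $v_\e\to0$ and $g_\e\to E(Y^{-1})$.
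\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:outside}]
Let $z_1\ne z_2$ lie outside $S$. Then $\delta g=-g_1g_2\,\delta w$, so $\psi=\delta w/\delta z$ solves $\psi=1+R(g_1g_2\psi)$. Fix $z_1$ and let $z_2\to z_1$ within $\C\setminus S$. For every $M>0$,
$$
\|g_1g_2-g_1^2\|_1\le M\|g_2-g_1\|_1+2\|g_1\mathbf 1_{\{|g_1|>M\}}\|_2 .
$$
So $g_1g_2\to g_1^2$ in $L^1$. Hence the operators $1-Rg_1g_2$ on $L^\infty$ converge in norm to the invertible operator $1-Rg_1^2$. Therefore $\psi\to w'(z_1)$, which proves the first claim. It also follows that $\delta m/\delta z=-\av{g_1g_2\psi}$ has a limit. Thus $\dbar m=0$ at each density point of $\C\setminus S$ where $m$ is differentiable.
\end{proof}

The next two proofs use the following case of the Cauchy--Schwarz inequality. For $q\ge0$ and complex $\zeta_1,\zeta_2$,
\begin{equation}\label{eq:cs}
\gamma=h^2(q\zeta_1-\bar w\zeta_2)\quad\text{implies}\quad |\gamma|^2/h\le h^2\big(q|\zeta_1|^2+|\zeta_2|^2\big).
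\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:branch}]
In this proof $w,q,h,g$ are evaluated at $z_0$. Consider the equation
$$
W-z+R\Big(\frac{\overline W}{|W|^2+Q}\Big)=0,\qquad (W,z,Q)\in L^\infty\times\C\times\R .
$$
Since $h$ is bounded, the left side is real analytic near $(w,z_0,q)$. Its derivative in $W$ there is $1+RT$, where $T\psi=h^2(q\bar\psi-\bar w^2\psi)$. As $|T\psi|\le h|\psi|$, this is invertible by Lemma \ref{lem:contraction}. The implicit function theorem gives a real analytic solution $W(z,Q)$. Put $\Psi(z,Q)=\av{(|W(z,Q)|^2+Q)^{-1}}$.

We claim that $\partial_Q\Psi<0$ at $(z_0,q)$. Let $k=\partial_QW$ there. Then
$$
k=-R\gamma,\qquad \gamma=h^2\big(q\bar k-\bar w(\bar wk+1)\big),\qquad -\partial_Q\Psi=\av{h^2(1+2\Re(\bar wk))}.
$$
By \eqref{eq:cs}, $|\gamma|^2/h\le h|k|^2+h^2(1+2\Re(\bar wk))$. Lemma \ref{lem:contraction} now gives
$$
-\partial_Q\Psi\ge\av{|\gamma|^2/h}-\av{h|k|^2}\ge(1-\theta^2)\av{|\gamma|^2/h}.
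$$
This proves the claim if $\gamma\ne0$. If $\gamma=0$, then $k=0$ and $-\partial_Q\Psi=\av{h^2}>0$.

Define $\tilde q$ near $z_0$ by $\Psi(z,\tilde q(z))=1$, and set $\tilde w(z)=W(z,\tilde q(z))$. Then (i) holds. If $\tilde q(z)\ge0$, then $(\tilde w,\tilde q)$ is a solution at $z$. On a small enough neighbourhood, $\tilde q(z)<0$ is possible only when $q=0$. In that case $\Psi(z,0)<1$ by the claim, so $(W(z,0),0)$ is a solution at $z$. Uniqueness gives (ii).

Finally let $q=0$. Then $T\psi=-g^2\psi$, so $\partial W=w'$ and $\dbar W=0$ at $(z_0,0)$. Hence $\partial\Psi=-\av{|g|^2w'/w}$ there. Since $\partial\tilde q=-\partial\Psi/\partial_Q\Psi$, we get (iii).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:positive}]
At $z_0$ put
$$
u=\partial\tilde w,\quad k=\dbar\tilde w,\quad \tau=\dbar\tilde q,\quad \gamma=\dbar\tilde g,\quad \gamma_1=\partial\tilde g .
$$
Differentiating the relations in Lemma \ref{lem:branch}(i), we obtain
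\begin{gather*}
\gamma=h^2\big(q\bar u-\bar w(\bar wk+\tau)\big),\qquad \gamma_1=h^2\big(q\bar k-\bar w(\bar wu+\bar\tau)\big),\\
u=1-R\gamma_1,\qquad k=-R\gamma,\qquad \av{h^2(\bar wu+w\bar k+\bar\tau)}=0 .
\end{gather*}
The symmetry of $R$ gives $\av{\gamma u-\gamma_1k}=\av\gamma=D$. Hence
$$
D=\av{h^2\big(q|u|^2-q|k|^2-\tau\bar wu+\bar\tau\bar wk\big)}.
$$
Use the last of the relations above to eliminate $\av{h^2\bar wu}$. This yields
\begin{equation}\label{eq:density}
D=\av{h^2\big(q|u|^2+|\bar wk+\tau|^2\big)}-\av{h|k|^2}.
\end{equation}
By \eqref{eq:cs} and Lemma \ref{lem:contraction},
$$
D\ge\av{|\gamma|^2/h}-\av{h|R\gamma|^2}\ge(1-\theta^2)\av{|\gamma|^2/h}\ge(1-\theta^2)D^2 .
$$
This proves the two bounds. Suppose $D=0$. Then $\gamma=0$ and $k=0$, and \eqref{eq:density} gives $\tau=0$ and $qu=0$. In particular $\partial\tilde q(z_0)=\bar\tau=0$. If $q>0$, then $u=0$, so $\gamma_1=0$, and this contradicts $u=1-R\gamma_1$.
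\end{proof}

\section{Proof of Theorem \ref{thm:jordan}}\label{sec:jordan}

We need two more lemmas, both proved after the theorem. The first contains the geometric idea.

\begin{lemma}\label{lem:sector}
Let $\omega(\rho)\le1$. Suppose $\psi=c+R\phi$ is a non-zero element of $L^\infty$, where $c\in\C$ and $\phi\in L^1$. If $\|\phi\|_1\le\lambda\|\psi\|_\infty$ for some $\lambda\in[0,1]$, then the essential range of $\psi$ lies in a closed sector with vertex $0$ and total angle $\arcsin\lambda$.
\end{lemma}

\noindent The second lets us pass from the equation to the spectrum.

\begin{lemma}\label{lem:resolvent}
Suppose $w$ and $g=1/w$ are bounded, $w=z-Rg$ and $\|g\|_2<1$. Then $z\notin\spec(a)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:jordan}]
A profile of the form \eqref{eq:degenerate} has oscillation $2$ unless $\sigma$ is a.e.\ constant. So $\rho$ is non-degenerate, and Section \ref{sec:density} applies.

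\medskip\noindent\textit{Step 1: there are no critical points.} Fix $z\notin S$. We show that $g$ is bounded and that
\begin{equation}\label{eq:V}
V(z):=\overline{\av{|g|^2w'/w}}\ne0 .
\end{equation}
We have $\|g\|_1\le\|g\|_2\le1$ and $1=\av{|g||w|}\le\|g\|_1\|w\|_\infty$. Since $\omega(\rho)\le1$, any two values of $w=z-Rg$ differ by at most $\|g\|_1$.

Suppose first that $\|g\|_1<1$. Then $|w|\ge\|g\|_1^{-1}-\|g\|_1>0$, and Lemma \ref{lem:sector} applies to $w$ with $\lambda=\|g\|_1^2<1$. Suppose next that $\|g\|_1=1$. Then $|g|=1$ a.e. So the essential range of $w$ is a subset of the unit circle of diameter at most one, and it lies in an arc of length $\pi/3$. In both cases $g$ is bounded, and $w$ takes its values in a closed sector of angle less than $\pi/2$.

By \eqref{eq:wprime}, $w'$ is non-zero, and $\|g^2w'\|_1\le\|w'\|_\infty$. So Lemma \ref{lem:sector} applies to $w'$ with $\lambda=1$, and $w'$ takes its values in a closed sector of angle $\pi/2$. Hence the non-zero function $|g|^2w'/w$ takes its values in a closed sector of angle less than $\pi$. Its integral cannot vanish, and \eqref{eq:V} follows.

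\medskip\noindent\textit{Step 2: the boundary.} By Step 1, $h$ is bounded at every $z\in\C$. So, by Lemma \ref{lem:solution}, $h\in L^\infty$ depends continuously on $z$. Thus $N(z)=\av h$ is continuous on $\C$. Similarly $g$ and $w'$, and therefore $V$, are continuous on $\C\setminus S$. The plane is the disjoint union of the open sets $S$ and $\Omega=\{N<1\}$ and the compact set
$$
\Gamma=\{z:q(z)=0,\ N(z)=1\}.
$$
Lemma \ref{lem:branch} applies at each $z_0\in\Gamma$. Near $z_0$ the sets $S$, $\Gamma$ and $\Omega$ are given by $\tilde q>0$, $\tilde q=0$ and $\tilde q<0$. The gradient $2\dbar\tilde q(z_0)$ is a negative multiple of $V(z_0)$, so it is not zero. Hence $\Gamma$ is a union of finitely many disjoint regular real analytic Jordan curves $\Gamma_1,\dots,\Gamma_n$. Each has $S$ on one side and $\Omega$ on the other, and $V$ is normal to it. By Lemma \ref{lem:positive}, the real analytic function $\frac1\pi\Re\,\dbar\av{\tilde g}$ is positive near $z_0$. It agrees with the density on $S$.

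\medskip\noindent\textit{Step 3: there are no holes.} By Lemma \ref{lem:outside}, the function $N=\av{|w|^{-2}}$ is smooth on $\Omega$, with gradient $-2V$. On the boundary of a bounded component of $\Omega$ we would have $N=1$. Then $N$ would have an interior minimum, contrary to \eqref{eq:V}. Since $\Omega$ contains $\{|z|>2\}$, it is therefore connected.

It follows that $\Omega$ lies outside each $\Gamma_j$. As $\Gamma\subset\overline\Omega$, none of the curves lies inside another. Their common exterior is connected, misses $\Gamma$ and meets $\Omega$, so it equals $\Omega$. Thus $S$ is the union of the interiors of the curves.

\medskip\noindent\textit{Step 4: there is one curve.} The field $V$ is continuous and non-zero on $\overline\Omega$. So its winding number along a large circle is the sum of its winding numbers along the positively oriented curves $\Gamma_j$. Each of the latter is one, because $V$ is a normal field. As $z\to\infty$, we have $w=z+O(1)$ and $w'=1+O(|z|^{-2})$ in $L^\infty$. Hence $V(z)=z|z|^{-4}(1+o(1))$, and the winding number along a large circle is also one. Therefore $n=1$.

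Finally $\supp\mu=\overline S$ by Theorem \ref{thm:density}, and $\Omega$ misses $\spec(a)$ by Lemma \ref{lem:resolvent}. So $\overline S=\supp\mu\subset\spec(a)\subset\overline S$.
\end{proof}

We now supply the two proofs that were postponed.

\begin{proof}[Proof of Lemma \ref{lem:sector}]
Multiplying by a constant, we may assume that $\|\psi\|_\infty=1$ and that $1$ is in the essential range of $\psi$. Let $K$ be the convex hull of the essential range.

If three real numbers differ pairwise by at most one, their three mutual distances add up to at most two. Apply this to $\rho(s_1,t),\rho(s_2,t),\rho(s_3,t)$ and integrate against $|\phi(t)|\,dt$. We get
\begin{equation}\label{eq:perimeter}
|\zeta_1-\zeta_2|+|\zeta_2-\zeta_3|+|\zeta_3-\zeta_1|\le2\|\phi\|_1\le2\lambda
\end{equation}
for $\zeta_i=\psi(s_i)$. The left side is continuous and convex in each variable. So \eqref{eq:perimeter} holds for all $\zeta_1,\zeta_2,\zeta_3\in K$.

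Let $\lambda<1$. By \eqref{eq:perimeter}, $K$ lies in the disc $|\zeta-1|\le\lambda$. Since $K$ is compact and convex, the arguments of its points fill an interval $[-\beta_0,\alpha_0]$ containing $0$. For $0\le\alpha\le\alpha_0$ and $0\le\beta\le\beta_0$, choose $\zeta_1,\zeta_2\in K$ with arguments $\alpha$ and $-\beta$. Reflect the point $1$ in the rays through $\zeta_1$ and $\zeta_2$. Then \eqref{eq:perimeter}, with $\zeta_3=1$, gives
$$
2\lambda\ge|e^{2i\alpha}-\zeta_1|+|\zeta_1-\zeta_2|+|\zeta_2-e^{-2i\beta}|\ge|e^{2i\alpha}-e^{-2i\beta}|=2\sin(\alpha+\beta).
$$
So the sine is at most $\lambda<1$ on all of $[0,\alpha_0+\beta_0]$. Hence $\alpha_0+\beta_0\le\arcsin\lambda$.

Let $\lambda=1$. For $\e>0$, the function $\psi+\e$ has norm $1+\e$, so the case just proved applies to it. Thus $K+\e$ lies in a closed sector of angle $\pi/2$. Let $\e\to0$ along a sequence for which the axes of these sectors converge.
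\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:resolvent}]
We factorise $z-a$ on the Fock space, in the spirit of \cite{lehner}. Put $\ell_1=\ell_++i\ell_-$ and $\ell_2=\ell_+-i\ell_-$. Then $a=\ell_1+\ell_2^*$, and Fact \ref{ft:fock} gives
$$
\ell_1^*b\ell_1=\ell_2^*b\ell_2=\av b,\qquad \ell_2^*b\ell_1=Rb .
$$
The first relation shows that $\|g\ell_1\|=\|\ell_2^*g\|=\|g\|_2<1$. The second shows that
$$
(1-\ell_2^*g)\,w\,(1-g\ell_1)=w-\ell_1-\ell_2^*+Rg=z-a .
$$
All three factors on the left are invertible.
\end{proof}

\section{Proofs of Theorem \ref{thm:sharp} and Theorem \ref{thm:connected}}\label{sec:components}

Both proofs rest on a formula for the mass enclosed by a curve. It is a planar analogue of the band mass formula of \cite{AEK}. Write $w(s,z)$ for the value at $s$ of the solution at $z$.

\begin{lemma}\label{lem:mass}
Let $\rho$ be non-degenerate, and let $C$ be a piecewise smooth cycle in $\C\setminus\spec(a)$. There is $c>0$ such that, for a.e.\ $s$, we have $|w(s,z)|\ge c$ for all $z\in C$. If $n_C(s)$ is the winding number of $w(s,\cdot)$ about $0$ along $C$, then
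$$
\int\ind_C(\lambda)\,d\mu(\lambda)=\frac1{2\pi i}\oint_C\vp((z-a)^{-1})\,dz=\int_0^1n_C(s)\,ds .
$$
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Put $\delta=\beta-\alpha-1\in(0,1]$. Choose disjoint closed discs $D_1,D_2,\dots$ in the strip $\delta/2<\Re\xi<\delta$, with real centres $\xi_j\downarrow\delta/2$ and radii $r_j$. For a small $\e>0$, choose disjoint intervals $I_j\subset[0,1]$ of lengths $\e_j=\e2^{-j}r_j^2$. Let $\phi=-\xi_j$ on $I_j$ and $\phi=1$ elsewhere, and define
$$
\rho(s,t)=\beta-1+\phi(s)\phi(t).
$$
The values of $\rho$ lie in $[\alpha,\beta]$. The value $\beta-1-\xi_1\in(-1,1)$ is taken on a set of positive measure, so $\rho$ is non-degenerate.

Let $\xi$ lie on the boundary circle of some $D_j$. Then $|\xi+\phi|$ is bounded away from zero, and $|\xi-\xi_i|\ge r_i$ for every $i$. With $F(\xi)=\av{\phi/(\xi+\phi)}$ we therefore have
$$
\Big|F(\xi)-\frac1{1+\xi}\Big|\le2\e,\qquad \av{|\xi+\phi|^{-2}}\le\frac1{|1+\xi|^2}+\e .
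$$
Also $\Re(1+\xi)\ge1+\delta/2$ and $|1+\xi|\le3$. So we can fix $\e$, independently of $j$, such that on all these circles
\begin{equation}\label{eq:circles}
\Re F(\xi)>0,\qquad \av{|\xi+\phi|^{-2}}<|F(\xi)| .
\end{equation}
Using the principal square root, define
$$
\kappa=i\sqrt{F(\xi)},\qquad w=\kappa(\xi+\phi),\qquad g=1/w,\qquad z(\xi)=\kappa\xi+(\beta-1)\av g .
$$
Then $\av{\phi g}=F/\kappa=-\kappa$, and so $z(\xi)-Rg=\kappa\xi+\kappa\phi=w$. By \eqref{eq:circles}, $\|g\|_2<1$. Hence $(w,0)$ is the solution at $z(\xi)$, and $z(\xi)\notin\spec(a)$ by Lemma \ref{lem:resolvent}.

As $\xi$ runs once counterclockwise round $D_j$, the point $z(\xi)$ traces a closed curve $C_j$. This curve is simple: $z$ determines $w$ by uniqueness, and $w$ determines $\kappa$ and $\xi$ because $\phi$ is not constant. The factor $\kappa$ stays in the upper half plane. So $n_{C_j}(s)$ is the winding number of $\xi+\phi(s)$, which is one for $s\in I_j$ and zero otherwise. By Lemma \ref{lem:mass}, the Jordan curve $C_j$ encloses Brown mass exactly $\e_j$.

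Each component of $\supp\mu$ lies either inside or outside $C_j$. If there were finitely many components, the enclosed masses could take only finitely many values. But $\e_j>0$ and $\e_j\to0$. The same argument applies to $\spec(a)$.
\end{proof}

The next proof obtains connectedness from the absence of projections. This principle is familiar for free semi-circular elements; see \cite{HST}. The use of the exponent $\frac12$ is borrowed from \cite{QVE}.

\begin{proof}[Proof of Theorem \ref{thm:connected}]
The operator $R$ maps $L^2$ into the continuous functions. If \eqref{eq:degenerate} holds, then $\sigma=\pm R\sigma$ a.e., so $\sigma$ is a.e.\ constant. Then $a$ or $ia$ is semi-circular, and both claims hold. So let $\rho$ be non-degenerate. By \eqref{eq:apriori},
\begin{equation}\label{eq:rows}
|w(s,z)-w(s',z)|\le\|\rho(s,\cdot)-\rho(s',\cdot)\|_2 .
\end{equation}
Together with Lemma \ref{lem:solution}, this shows that $w$ is jointly continuous.

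Suppose $\spec(a)$ is the disjoint union of two non-empty compact sets. Take a cycle $C$ in $\C\setminus\spec(a)$ with index one on the first set and zero on the second. The Riesz idempotent $P=\frac1{2\pi i}\oint_C(z-a)^{-1}dz$ is neither $0$ nor $1$. The orthogonal projection $Q$ onto its range satisfies $QP=P$ and $PQ=Q$. Since $\vp$ is a faithful trace, $\vp(P)=\vp(Q)\in(0,1)$.

On the other hand, by continuity the lower bound in Lemma \ref{lem:mass} holds for every $s$. So $n_C$ is a continuous integer valued function on $[0,1]$, and hence a constant. Lemma \ref{lem:mass} then shows that $\vp(P)$ is an integer. This contradiction proves that $\spec(a)$ is connected.

Now assume H\"older continuity, and let $z_0\notin\supp\mu=\overline S$. If $w(s_0,z_0)=0$ for some $s_0$, then \eqref{eq:rows} gives $|w(s,z_0)|^2=O(|s-s_0|)$. This is impossible, because $\av{|w|^{-2}}\le1$. So $w(\cdot,z_0)$ is bounded away from zero. By Lemma \ref{lem:outside}, $g=1/w\in L^\infty$ is then holomorphic near $z_0$.

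Suppose $\|g(z_0)\|_2=1$. The holomorphic function $z\mapsto\av{g(z)\overline{g(z_0)}}$ is bounded by one and equals one at $z_0$, so it is constant. As $\|g(z)\|_2\le1$, this forces $g(z)=g(z_0)$ near $z_0$, which contradicts $z=1/g+Rg$. Hence $\|g(z_0)\|_2<1$, and $z_0\notin\spec(a)$ by Lemma \ref{lem:resolvent}.
\end{proof}

Only the mass formula is left.

\begin{proof}[Proof of Lemma \ref{lem:mass}]
The first equality follows from Fact \ref{ft:brown}. Off the spectrum, $g=E((z-a)^{-1})$ and $w=1/g$ are holomorphic with values in $L^\infty$. In particular $\|g\|_\infty$ is bounded on $C$. This gives the lower bound on $|w(s,z)|$, for a.e.\ $s$, on a countable dense subset of $C$. Continuity in $z$ extends it to $C$.

Differentiating $z=w+Rg$ gives $1=w'+Rg'$. Multiply by $g$, integrate, and use the symmetry of $R$:
$$
\vp((z-a)^{-1})=\av g=\av{w'/w}+\frac12\frac{d}{dz}\av{gRg}.
$$
The last term integrates to zero along $C$. Fubini's theorem now gives the second equality.
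\end{proof}

\section{Proof of Theorem \ref{thm:matrices}}\label{sec:matrices}

Set $\rho_0^{(n)}=1$, and let $R_n$ be the operator of the step profile
$$
\rho_n(s,t)=\rho^{(n)}_{|\lceil ns\rceil-\lceil nt\rceil|}.
$$
We use the moment computation in the proof of Theorem 1 of \cite{AB}. It shows that the odd $*$-moments of $A_n/\sqrt n$ tend to zero and that, for $\e_1,\dots,\e_{2k}\in\{1,*\}$,
\begin{equation}\label{eq:AB}
\frac{\mathbf E\Tr(A_n^{\e_1}\cdots A_n^{\e_{2k}})}{n^{k+1}}=\vp\big(a_{\rho_n}^{\e_1}\cdots a_{\rho_n}^{\e_{2k}}\big)+o(1).
\end{equation}
In \cite{AB} the main term is written as a sum over non-crossing pair partitions of normalised sums over indices. By \eqref{eq:cov}, these are exactly the terms of the moment on the right.

\begin{proof}[Proof of Theorem \ref{thm:matrices}]
Let $f_n(t)=\rho^{(n)}_{\lfloor nt\rfloor}$ for $0\le t<1$. Pass to a subsequence along which $f_n$ converges weak-$*$ in $L^\infty$ to some $f$. If $\rho_k^{(n)}=f_0(k/n)$ with $f_0$ continuous, then $f=f_0$. If all the $\rho_k^{(n)}$, $k\ge1$, lie in a closed interval, we may choose $f$ with all its values in that interval. Put $\rho(s,t)=f(|s-t|)$.

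For an interval $I\subset[0,1]$ and any $s$,
$$
(R_n\mathbf 1_I)(s)=\int_If_n(|s-t|)\,dt+O(1/n)\longrightarrow(R\mathbf 1_I)(s).
$$
The convergence is bounded, and $\|R_n\|\le1$. So $R_n\to R$ strongly on $L^2$. Each term of a $*$-moment of $a_{\rho_n}$ is built from the constant function $1$ by finitely many products and applications of $R_n$ and $\av\cdot$. All the functions that arise are bounded by one. By induction they converge in $L^2$ to the corresponding functions built with $R$. In view of \eqref{eq:AB}, the limit of $A_n/\sqrt n$ is $a_\rho$.

The rows $\rho(s,\cdot)$ are restrictions of translates of one bounded function. So they depend continuously on $s$ in $L^2$. If $f$ is H\"older continuous with exponent $\frac12$, so is this dependence. The same is true if $f$ has bounded variation, because then
$$
\|\rho(s,\cdot)-\rho(s',\cdot)\|_2^2\le2\|\rho(s,\cdot)-\rho(s',\cdot)\|_1=O(|s-s'|).
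$$
Thus (i) follows from Theorem \ref{thm:connected}. In (ii) we have $\omega(\rho)\le1$. Either $\rho$ equals $1$ or $-1$ a.e., or Theorem \ref{thm:jordan} applies.
\end{proof}

\end{document}
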